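# THE MEDOID IS A MINIMAX ANCHOR FOR FIXED-BATCH GRADIENT ESTIMATION UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust gradient estimate can be built from a small batch by computing a median, called the anchor, and moving it a bounded distance toward the batch mean. The large errors of this estimate are those of its anchor. We ask how rare they can be made. For a fixed batch of $N$ samples whose noise has bounded $p$-th moments, $p\in(1,2]$, both in norm and along each direction, we determine the minimax Euclidean error at every failure probability $\delta\le1/8$, up to constants depending only on $p$ and $N$. The optimum is attained, without tuning, by the medoid: the sample with the smallest total distance to the others. The coordinatewise and geometric medians are polynomially suboptimal. In high effective dimension, the medoid fails about as rarely as *all* $N$ samples are outliers, whereas the usual majority argument stops at half of them. We then use corrected medoids to obtain the minimax error for the global gradient of any number of arbitrarily heterogeneous agents, in every effective dimension.

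## 1 INTRODUCTION

Under heavy-tailed noise, the average of a fixed batch of stochastic gradients may have infinite variance. Anonymous (2026) address this in their decentralized method CRAFT with the estimator

$$Z_\kappa=R+\mathrm{clip}_\kappa(U-R).\tag{1}$$

Here $U$ is the batch mean, $R$ is the coordinatewise median of three block means, and $\mathrm{clip}_\kappa$ projects onto the centered ball of radius $\kappa$. They show that (1) balances bias against mean squared error (MSE) optimally up to constants.

That criterion says little about the choice of anchor, since the analysis uses $R$ only through its second moment. Large deviations depend entirely on this choice, because $Z_\kappa$ stays within distance $\kappa$ of $R$. A median of three fails when two of its inputs are outliers. This may seem unavoidable, as no rule can withstand an adversarial majority.

Independent outliers, however, seldom cooperate. Consider one accurate sample and two large errors in nearly orthogonal directions. Both the coordinatewise and the geometric median can move far toward the outliers. Yet the accurate sample is recognizable as the vertex opposite the longest side of the triangle, and the medoid returns it. This leads to our central question: *how rarely can an anchor computed from a fixed batch fail, and which anchor fails that rarely?*

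**Contributions.** Let $\sigma^p$ bound the $p$-th moment of the noise in norm, let $\nu^p$ bound it along each direction, and put $D=\sigma^2/\nu^2$. The answer is governed by

$$\Psi(a)=\Big(\frac\sigma a\Big)^{pN}+D^{\chi}\Big(\frac\nu a\Big)^{p\lceil N/2\rceil},\qquad \chi=\Big[1-\Big(1-\frac p2\Big)\Big\lfloor\frac N2\Big\rfloor\Big]_+ .\tag{2}$$

1. **A fixed-batch deviation lower bound.** No estimator improves on the confidence radius corresponding to the tail $\Psi$, even if the noise law is known and symmetric (Theorem 1).
2. **A matching anchor without parameters.** The medoid has error greater than $a$ with probability $O(\Psi(a))$, simultaneously for all $p,\sigma,\nu,a$ (Theorem 2). The two standard medians and the estimator (1) do not (Proposition 1).
3. **The minimax radius for the global gradient.** Corrected medoids estimate the average of $n$ unrelated local gradients optimally, for all $n$, all $D$, and all $\delta\le1/8$ (Theorem 3).

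**Related work.** Optimal Euclidean deviation bounds are known for $p=2$ (Lugosi & Mendelson, 2019) and under directional $p$-th moments (Cherapanamjeri et al., 2022). They need at least a constant multiple of $\log(1/\delta)$ identically distributed samples, so they do not describe the tail at a fixed batch size. Fixed-sample tails were studied by Jurečková (1981) and linked to breakdown points by He et al. (1990). Larsen et al. (2021) showed that a median of a few estimates gains moments.

The closest result is due to Aden-Ali et al. (2026). For identity covariance in $\mathbb R^d$ and small $N$, they prove that the minimax $\ell_\infty$ radius is $(d/\delta)^{1/(2\lceil N/2\rceil)}$ and that the coordinatewise median attains it. Their lower bound implies the second term of ours for one agent and $p=2$. The Euclidean upper bound requires a different estimator, and $p<2$ changes the exponent of the dimension.

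Hsu & Sabato (2016) select a sample point by its distances to the others, and Minsker (2015) uses the geometric median. Both rely on majority arguments. Vukovic & Jakovetic (2026) use the medoid of mini-batch gradients as an inexpensive substitute for the geometric median and show that it can have finite variance when the noise does not. We show that it is optimal where the geometric median is not. The noise model with two moment bounds also appears in Liu (2025).

## 2 Problem Setting

Agent $i\in[n]$ observes $V_{i,1},\dots,V_{i,N}\in\mathbb R^d$ with law $P_i$ and mean $\mu_i$. The target is $\bar\mu:=n^{-1}\sum_i\mu_i$. For stochastic gradients at a common point $x$, we have $\mu_i=\nabla f_i(x)$, and $\bar\mu$ is the global gradient. We drop the agent index when $n=1$.

### 2.1 Assumptions

**Assumption 1** (Sampling). *All $nN$ observations are independent, and $N\ge2$. The means $\mu_i$ are unrestricted.*

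**Assumption 2** (Norm and directional moments). *For some $p\in(1,2]$ and $0<\nu\le\sigma$, the noise $\xi=V_{i,1}-\mu_i$ of every agent satisfies*

$$\mathbb E\|\xi\|^p\le\sigma^p,\qquad \sup_{\|v\|=1}\mathbb E|\langle\xi,v\rangle|^p\le\nu^p .$$

We call $D:=\sigma^2/\nu^2$ the effective dimension. The case $D=1$ is the class of Anonymous (2026), because the norm bound implies the directional bound with $\nu=\sigma$.

Our upper bounds hold for all $d$, and our lower bounds assume $d\ge D$. This loses nothing. By Khintchine's inequality, the directional bound gives $\mathbb E\|\xi\|^p\le(2d)^{p/2}\nu^p$. For $d<D$, the results therefore hold with $\nu\sqrt d$ in place of $\sigma$.

### 2.2 Fixed batch size and minimax radius

Let $r_n(\delta)$ be the infimum of those $r$ for which some, possibly randomized, estimator $T$ satisfies $\Pr(\|T-\bar\mu\|>r)\le\delta$ under all laws obeying Assumptions 1–2. Put

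$$h:=\lfloor N/2\rfloor,\qquad k:=\lceil N/2\rceil,\qquad L:=\log(1/\delta),$$

and define the radius corresponding to (2),

$$\rho(\delta):=\sigma\,\delta^{-1/(pN)}+\nu\,(D^\chi/\delta)^{1/(pk)} .\tag{3}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $p$ and $N$.

## 3 Fixed-Batch Anchors

We begin with the lower bound. Its case $n=1$ concerns a single anchor, and the general case is used in Section 5.

**Theorem 1** (Fixed-batch deviation lower bound). *Let $d\ge D$, $n\ge1$, and $0<\delta\le1/8$. Then*

$$r_n(\delta)\gtrsim \rho(\delta/n)/n .$$

*This holds even if all agents have the same symmetric noise law and the estimator knows it.*

Appendix A gives the proof. The first term of (3) comes from batches consisting entirely of outliers. The second comes from batches in which $h$ outliers coincide and cannot be distinguished from $h$ exact samples. When $N$ is odd, the remaining sample is too noisy to break the tie.

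**Medoid anchor.** Define

$$A:=V_l,\qquad l\in\operatorname*{arg\,min}_{j\in[N]}\ \sum_{i=1}^N\|V_i-V_j\| ,$$

with ties broken by index. Computing $A$ takes $O(N^2d)$ operations.

**Matching guarantee.** The medoid attains the lower bound without knowing any parameter of the problem.

**Theorem 2** (Matching tail bound). *Under Assumptions 1–2, for every $a>0$,*

$$\Pr(\|A-\mu\|>a)\lesssim\Psi(a).$$

*Consequently, $r_1(\delta)\asymp\rho(\delta)$ for $d\ge D$ and $0<\delta\le1/8$, and the medoid attains this radius.*

The proof is in Appendix B. Write $u=(\sigma/a)^p$ for the Markov bound on a single outlier of size $a\ge\sigma$. The first cases are as follows.

| $N$ | Majority bound | Optimal tail |
|---|---|---|
| 2 | $u$ | $u$ |
| 3 | $u^2$ | $u^3+u^2D^{-p/2}$ |
| 4 | $u^2$ | $u^4+u^2D^{-1}$ |
| 5 | $u^3$ | $u^5+u^3D^{-1-p/2}$ |

The exponent $\chi$ separates finite from infinite variance. For $p=2$ it always equals $1$. For $p<2$ it vanishes once $h\ge2/(2-p)$. The far tail of the Euclidean error is then $(\nu/a)^{pk}$, the same as for a single coordinate.

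**Comparison with medians.** The gap in the table is not only a weakness of the majority argument.

**Proposition 1** (Medians are suboptimal). *Let $N\ge3$, $d\ge D\ge2N^2$, and $a\ge2\sigma$. There are a symmetric law satisfying Assumption 2 and a constant $c=c(N)>0$ with the following properties.*

*(i) The coordinatewise median and the geometric median each have error at least $ca$ with probability at least $cu^{N-1}$.*

*(ii) If $3$ divides $N$, then for every $\kappa$, the estimator (1) has error at least $ca$ with probability at least $cu^2$.*

See Appendix C. In contrast, $\Psi(a)\le2u^N$ for $N\ge3$ and $D\ge(a/\sigma)^4\ge1$, since $\chi\le p/2$. With three samples and large $D$, the medoid thus has radius $\sigma\delta^{-1/(3p)}$, while these estimators need $\sigma\delta^{-1/(2p)}$.

## 4 Corrected Medoids Across a Network

Medoids can be biased, and averaging over agents does not remove bias. We therefore apply the same-batch correction of Anonymous (2026) to the new anchor. A second, directional truncation follows the approach of Catoni & Giulini (2017) and Lugosi & Mendelson (2021).

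**Algorithm 1** Aggregation of corrected medoids

*Require:* radii $\kappa>0$ and $\tau\in(0,\infty]$.

1. Each agent computes its medoid $A_i$, its batch mean $U_i$, and $C_i:=\mathrm{clip}_\kappa(U_i-A_i)$.
2. For unit vectors $v$, set $F(v):=n^{-1}\sum_i\big[\langle A_i,v\rangle+\mathrm{clip}_\tau(\langle C_i,v\rangle)\big]$.
3. Return the least-norm minimizer $T$ of $x\mapsto\sup_{\|v\|=1}|F(v)-\langle x,v\rangle|$.

Only differences within a batch are clipped, so the error does not depend on the local means. For $\tau=\infty$, the output is the plain average $n^{-1}\sum_i(A_i+C_i)$, which any averaging protocol can compute.

## 5 Minimax Radius for the Global Gradient

**Theorem 3** (Network radius). *Let $d\ge D$, $n\ge1$, and $0<\delta\le1/8$. Then*

$$r_n(\delta)\asymp\frac{\sigma}{\sqrt n}+\nu\Big(\frac{D+L}{n}\Big)^{1-1/p}+\frac\sigma n\Big(\frac n\delta\Big)^{1/(pN)}+\frac\nu n\Big(\frac{nD^\chi}\delta\Big)^{1/(pk)} .\tag{4}$$

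*For $N=2$, the mean of all observations attains (4). For $N\ge3$, Algorithm 1 attains it with*

$$\kappa=\sigma(n/D)^{1/p},\qquad\tau=\nu(n/L)^{1/p}.$$

*For $N\ge3$, the plain average with $\kappa=\sigma(n/\Lambda)^{1/p}$ satisfies the same upper bound with $\Lambda:=D+L\sqrt D$ in place of $D+L$.*

The proof is in Appendix D. Plain averaging is thus optimal when $D$ is bounded or $L\le\sqrt D$. For $L\le n$, the first two terms of (4) are necessary even when all agents share one distribution. The last two are the cost of a single unreliable anchor among $n$.

**Corollary 1** (Range of sub-Gaussian estimation). *Fix $p=2$, $\gamma\ge0$, and $\beta>0$. Let $d\ge D=n^\gamma$ and $\delta=n^{-\beta}$. As $n\to\infty$, we have $r_n(\delta)=O(\sigma/\sqrt n+\nu\sqrt{L/n})$ if and only if*

$$\beta\le\min\{N-1,\ (k-1)(1+\gamma)\}.$$

This follows by comparing powers of $n$ in (4). With three samples per agent, the sub-Gaussian rate holds down to $\delta=n^{-1}$ when $D=1$, and down to $\delta=n^{-2}$ when $D\ge n$.

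**Comparison with related guarantees.** Table 1 specializes to one batch with identity covariance, where the earlier fixed-sample results also apply.

*Table 1: Error radius for fixed $N$, $p=2$, and covariance $I_d$.*

| Estimator and analysis | Loss | Radius |
|---|---|---|
| Geometric median, majority argument | $\ell_2$ | $\sqrt d\,\delta^{-1/(2k)}$ |
| Coordinatewise median (Aden-Ali et al., 2026) | $\ell_\infty$ | $(d/\delta)^{1/(2k)}$ |
| Medoid (Theorem 2) | $\ell_2$ | $\sqrt d\,\delta^{-1/(2N)}+(d/\delta)^{1/(2k)}$ |

For small enough $\delta$, the medoid achieves in Euclidean norm the radius that is optimal for the weaker $\ell_\infty$ loss.

## 6 Discussion and Conclusion

A bad majority need not defeat a fixed-batch estimator. Up to constants, the dominant failures are batches with no accurate sample and batches in which outliers imitate the accurate ones. The medoid fails no more often than these events force.

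Our constants depend on $N$, and we claim optimality only for a fixed batch size. For large batches, Theorem 2 still applies to three block means, so the medoid can replace $R$ in (1). The correction radii require the moment parameters, and we give no polynomial-time implementation of Step 3 for finite $\tau$. Theorem 3 assumes independence across agents, which the analysis of CRAFT does not. Finally, the lower bounds concern estimation from fresh batches and do not constrain methods that reuse earlier queries. The sharp dependence on $N$ remains open.

## A Fixed-Batch Deviation Lower Bound

All constructions take place in a coordinate subspace $\mathbb R^m$ with $m\le D$. We use the following consequence of Anderson's inequality: for an absolute $c_0>0$, every ball of radius $c_0t\sqrt m$ has mass at most $1/2$ under $\mathcal N(x,t^2I_m)$. Put $\pi:=4\delta/n\le1/2$.

### A.1 One ambiguous agent

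**Lemma 1** (Reduction to one batch). *Let a prior on admissible laws induce the joint law $M$ of one agent's mean and batch. Suppose $M\ge\pi Q$ for a probability law $Q$. Suppose also that, under $Q$ and given the batch, every closed ball of radius $t$ contains the mean with probability at most $1/2$. Then $r_n(\delta)\ge t/n$.*

*Proof.* Write $M=\pi Q+(1-\pi)Q'$, and generate the agents independently from this mixture. Some agent uses $Q$ with probability at least $1-e^{-4\delta}>2\delta$. Let $i$ be the first such agent.

Condition on the mixture labels, all batches, the estimator's randomness, and all means except $\mu_i$. The event $\|T-\bar\mu\|\le t/n$ then confines $\mu_i$ to a fixed ball of radius $t$, so it fails with conditional probability at least $1/2$. The Bayes failure probability therefore exceeds $\delta$. □

### A.2 Proof of Theorem 1

*Step 1: all samples are outliers.* Let $m=\lfloor D\rfloor$, $\varepsilon=\pi^{1/N}$, and $t=\nu\varepsilon^{-1/p}$. Take the noise law

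$$(1-\varepsilon)\delta_0+\varepsilon\,\mathcal N(0,t^2I_m).$$

Its directional moments are at most $\varepsilon t^p=\nu^p$, and its norm moment is at most $\nu^pm^{p/2}\le\sigma^p$.

Give $\mu$ the prior $\mathcal N(0,t^2I_m)$. Let $Q$ be the joint law conditioned on all $N$ errors coming from the Gaussian component, an event of probability $\pi$. Under $Q$, the posterior is Gaussian with covariance $t^2I_m/(N+1)$. Lemma 1 gives

$$n\,r_n(\delta)\gtrsim t\sqrt m\gtrsim\sigma(n/\delta)^{1/(pN)}.\tag{5}$$

*Step 2: outliers coincide.* Let $m=\lfloor D\rfloor$ if $\chi>0$, and $m=1$ otherwise. In both cases, $m^{1-(1-p/2)h}\asymp D^\chi$. For $a\ge2\sigma$, set

$$w=(\nu/a)^p,\qquad\varepsilon=wm^{p/2}/2,\qquad\varepsilon'=w/2,$$

so that $\varepsilon+\varepsilon'\le1/2$. Let the noise be $a\zeta$, where

$$\zeta\sim(1-\varepsilon-\varepsilon')\delta_0+\varepsilon\,\mathrm{Unif}\{\pm e_1,\dots,\pm e_m\}+\varepsilon'\,\mathrm{Unif}\{-1,0,1\}^m .$$

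Its norm moment is at most $a^p(\varepsilon+\varepsilon'm^{p/2})\le\sigma^p$. Jensen's inequality, applied to each component, bounds its directional moments by $a^p(\varepsilon m^{-p/2}+\varepsilon')=\nu^p$.

Give $\mu$ the uniform prior on $\{0,a\}^m$, and define $Q$ as follows.

- Choose a uniform edge $\{x,x+e_j\}$ of $\{0,1\}^m$, where $x_j=0$.
- Set the first $h$ samples to $ax$ and the next $h$ to $a(x+e_j)$.
- If $N$ is odd, set the last sample to $ay$. Here $y$ is uniform among the $2\cdot3^{m-1}$ integer vectors with $y_j\in\{0,1\}$ and $|y_i-x_i|\le1$ for $i\ne j$.
- Independently choose $\mu$ uniformly from $\{ax,a(x+e_j)\}$.

Under $Q$ and given the batch, every ball of radius $a/3$ contains $\mu$ with probability at most $1/2$.

Each atom of $Q$ has mass $(m2^m)^{-1}(2\cdot3^{m-1})^{-(k-h)}$. Its mass under $M$ is at least

$$2^{-m}\cdot2^{-h}\Big(\frac{\varepsilon}{2m}\Big)^h(\varepsilon'3^{-m})^{k-h},$$

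because both $y-x$ and $y-x-e_j$ belong to $\{-1,0,1\}^m$. Thus $M\ge\pi(a)Q$, where

$$\pi(a):=8^{-h}\,3^{-(k-h)}\,m^{1-(1-p/2)h}\,(\nu/a)^{pk}.$$

The solution of $\pi(a)=\pi$ satisfies $a\asymp\nu(nD^\chi/\delta)^{1/(pk)}$. If $a\ge2\sigma$, Lemma 1 gives $n\,r_n(\delta)\ge a/3$. Otherwise, (5) already gives $n\,r_n(\delta)\gtrsim a$. Together with (5), this proves the theorem. □

## B Tail of the Medoid

### B.1 A substitute for the covariance

The covariance need not exist. We use instead

$$\Sigma:=\mathbb E\big[\|\xi\|^{p-2}\xi\xi^\top\big].$$

Expressions of this form are taken to be zero at $\xi=0$.

**Lemma 2** (Spectral bound). *Under Assumption 2, $\operatorname{Tr}\Sigma^h\le(2\nu^p)^hD^\chi$.*

*Proof.* Let $\xi^{(t)}$ be the coordinates of $\xi$ in an eigenbasis of $\Sigma$, and put $\theta_t=\xi^{(t)}/\|\xi\|$. The eigenvalues are $\ell_t=\mathbb E[\|\xi\|^p\theta_t^2]$, so $\|\ell\|_1\le\sigma^p=\nu^pD^{p/2}$.

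Let $c$ be a unit vector with nonnegative entries, and let $\epsilon_t$ be independent random signs. Then

$$\sum_tc_t^p\ell_t\le\mathbb E\Big(\sum_t(c_t\xi^{(t)})^2\Big)^{p/2}\le2\,\mathbb E\Big|\sum_t\epsilon_tc_t\xi^{(t)}\Big|^p\le2\nu^p .$$

The three steps use Jensen's inequality with weights $\theta_t^2$, Khintchine's inequality, and the directional moment bound. The vectors $(c_t^p)_t$ range over the nonnegative part of the unit sphere of $\ell_{2/p}$. By duality, $\|\ell\|_q\le2\nu^p$, where $1/q=1-p/2$.

If $h\ge q$, then $\chi=0$ and $\|\ell\|_h\le\|\ell\|_q$. Otherwise, interpolation between the exponents $1$ and $q$ gives $\|\ell\|_h\le2\nu^pD^{1/h-1/q}$. Since $\chi=1-h/q$ in this case, the claim follows. □

### B.2 Proof of Theorem 2

We may assume $a>\sigma$, since otherwise $\Psi(a)\ge1$. Write

$$\xi_i=V_i-\mu,\quad r_i=\|\xi_i\|,\quad u=(\sigma/a)^p,\quad w=(\nu/a)^p=uD^{-p/2},\quad\eta=\frac1{32N}.$$

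*Step 1: reduction to a comparison of two samples.* By independence, $\Pr(\min_ir_i>\eta a)\lesssim u^N$. For $j\ne l$, let $G:=\{r_l>a,\ r_j\le\eta a\}$. Let $E\subset G$ be the event that, in addition, $r_j=\min_ir_i$ and $V_l$ is the medoid. By a union bound over $(j,l)$, it suffices to prove $\Pr(E)\lesssim\Psi(a)$.

Condition on $(\xi_j,\xi_l)$ in $G$. Put

$$s=\|\xi_l-\xi_j\|\ge r_l/2>a/2,\qquad v=(\xi_l-\xi_j)/s .$$

Each of the other $N-2$ indices casts a vote

$$y_i:=\frac{\|\xi_i-\xi_l\|-\|\xi_i-\xi_j\|}{s}=\frac{s-2\langle\xi_i-\xi_j,v\rangle}{\|\xi_i-\xi_l\|+\|\xi_i-\xi_j\|}\in[-1,1].\tag{6}$$

The indices $j$ and $l$ contribute $s$ to both distance sums. Hence $\sum_iy_i\le0$ on $E$.

Set $\omega_i=|\langle\xi_i,v\rangle|$, and attach three statistics to each voter:

$$\alpha_i=(r_i/a)^p,\qquad\beta_i=(\omega_i/a)^p,\qquad\zeta_i=a^{-p}r_i^{p-2}\omega_i^2 .$$

The triples are conditionally independent. The conditional means are at most $u$, $w$, and $z:=a^{-p}v^\top\Sigma v$, respectively. Also $z\le w$, because $\zeta_i\le\beta_i$.

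*Step 2: bounds on a single vote.* Write $y^-=\max\{-y,0\}$. On $E$, we claim that

$$1-y_i\le8r_i/a,\tag{7}$$

$$y_i\gtrsim a/r_i\quad\text{if }r_i>\eta a\text{ and }\omega_i\le a/16,\tag{8}$$

$$(y_i^-)^p\lesssim\zeta_i .\tag{9}$$

For (7), combine $\|\xi_i-\xi_l\|\ge s-\|\xi_i-\xi_j\|$ with $\|\xi_i-\xi_j\|\le2r_i$.

The last numerator in (6) is at least $s-2r_j-2\omega_i\ge s/2-2\omega_i$. Under the conditions of (8), it is at least $s/4$. The denominator is at most $s+4r_i\le s(1+8r_i/a)\lesssim sr_i/a$. This proves (8).

If $y_i<0$, then $\omega_i>s/4\ge a/8$. Hence $r_i\ge2r_j$, the denominator is at least $r_i/2$, and $y_i^-\le4\omega_i/r_i$. Since $1\le r_i/\omega_i\le8r_i/a$ and $2-p\le p$,

$$\Big(\frac{\omega_i}{r_i}\Big)^p=\Big(\frac{\omega_i}{r_i}\Big)^2\Big(\frac{r_i}{\omega_i}\Big)^{2-p}\le\Big(\frac{\omega_i}{r_i}\Big)^2\Big(\frac{8r_i}{a}\Big)^p=8^p\zeta_i .$$

This proves (9).

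*Step 3: a lost comparison forces a large product.* Call a voter

- *near* if $r_i\le\eta a$, in which case $y_i\ge1-8\eta$;
- *opposed* if $y_i<-\eta$, in which case $\zeta_i\gtrsim1$;
- *scattered* otherwise, in which case $\alpha_i\gtrsim1$.

Let $I,K,S$ be the sizes of these classes, so $I+K+S=N-2$. On $E$,

$$0\ge\sum_iy_i\ge I-K-8\eta N=I-K-\tfrac14,$$

and therefore $K\ge I$. Define

$$W:=\prod_{i\text{ opposed}}\zeta_i\prod_{i\text{ scattered}}\alpha_i,\qquad\lambda:=\sqrt{u^2+z+u/D}\le\sqrt3 .$$

Every factor of $W$ is $\gtrsim1$. Moreover,

$$u\le\lambda,\qquad z\le\lambda^2,\qquad w^2\le u\cdot u/D\le\lambda^3 .$$

In each case below, we find a product that is $\gtrsim1$ and uses at most one statistic per voter. Its *mean* is its conditional expectation with the index sets held fixed.

(i) *Suppose $K>I$.* Use $W$. Since $2K+S\ge N-1$, its mean is at most $z^Ku^S\lesssim\lambda^{N-1}$.

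(ii) *Suppose $K=I$ and every scattered voter has $\omega_i>a/16$.* Now $2K+S=N-2$. Replace each $\alpha_i$ in $W$ by $\beta_i$. The resulting mean is at most $z^Kw^S$. If $S\le1$, parity gives $K=h-1$ and $S=k-h$. If $S\ge2$, the mean is at most $\lambda^{2K+3S/2}\lesssim\lambda^{N-1}$.

(iii) *Suppose $K=I$ and some scattered voter $q$ has $\omega_q\le a/16$.* Again $2K+S=N-2$. Opposed votes are at least $-1$, so (8) and $\sum_iy_i\le0$ give

$$a/r_q\lesssim y_q\le\sum_{i\text{ near}}(1-y_i)+\sum_{i\text{ scattered},\,i\ne q}y_i^- .$$

Some summand is therefore $\gtrsim a/r_q$.

- If it belongs to a near voter $i$, then (7) gives $\alpha_i\alpha_q\gtrsim1$. Use $W\alpha_i$, whose mean is at most $z^Ku^{S+1}\le\lambda^{N-1}$.
- If it belongs to a scattered voter $i$, then (9) gives $\zeta_i\alpha_q\gtrsim1$. Replace $\alpha_i$ in $W$ by $\zeta_i$. The mean is at most $z^{K+1}u^{S-1}\le\lambda^{N-1}$.

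There are at most $4^N$ products of this kind. Markov's inequality and a union bound give

$$\begin{aligned}\Pr(E\mid\xi_j,\xi_l)&\lesssim\mathbf 1_G\big(\lambda^{N-1}+z^{h-1}w^{k-h}\big)\\&\lesssim\mathbf 1_G\Big(u^{N-1}+\big[z^{h-1}+(u/D)^{h-1}\big]w^{k-h}\Big).\end{aligned}\tag{10}$$

For the second line, both $x=z$ and $x=u/D$ satisfy $x\le w\le1$. Hence $x^{(N-1)/2}\le x^{h-1}w^{k-h}$ for either parity of $N$.

*Step 4: averaging over the direction.* We have $\Pr(G)\le u$ and

$$u\,(u/D)^{h-1}=w^hD^{1-(1-p/2)h}\le w^hD^\chi .$$

It remains to bound $\mathbb E[\mathbf 1_Gz^{h-1}]$. Let $B=\Sigma^{h-1}$, with $B=I_d$ if $h=1$. On $G$, we have $s^2\ge r_l^2/4\ge a^pr_i^{2-p}/4$ for $i\in\{j,l\}$. Jensen's inequality in the eigenbasis of $\Sigma$ then gives

$$(v^\top\Sigma v)^{h-1}\le v^\top Bv\le\frac{2}{s^2}\sum_{i\in\{j,l\}}\xi_i^\top B\xi_i\le\frac8{a^{p}}\sum_{i\in\{j,l\}}r_i^{p-2}\xi_i^\top B\xi_i .$$

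Taking expectations and applying Lemma 2,

$$\mathbb E[\mathbf 1_Gz^{h-1}]\le16\,a^{-ph}\operatorname{Tr}\Sigma^h\lesssim w^hD^\chi .$$

Thus (10) yields $\Pr(E)\lesssim u^N+w^kD^\chi=\Psi(a)$.

Finally, $\Psi(C\rho(\delta))\le2\delta/C$ for $C\ge1$. This gives the upper bound on $r_1(\delta)$, and Theorem 1 gives the lower bound. □

## C Why the Medians Are Insufficient

*Proof of Proposition 1.* Let $m$ be the largest power of two not exceeding $D$, so $m\ge N^2$. Take an orthonormal Hadamard basis $H_1,\dots,H_m$ of $\mathbb R^m$, whose entries are $\pm m^{-1/2}$. Set $\varepsilon=(\nu/a)^pm^{p/2}\in[u/2,u]$ and

$$P=(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}\{\pm aH_1,\dots,\pm aH_m\}.$$

This law has mean zero and satisfies Assumption 2, by the calculation in Appendix A.2. For any $K\le N$ specified positions, with probability $\gtrsim u^K$ those samples are nonzero and orthogonal while all others vanish.

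(i) Take $K=N-1\ge2$, and call the nonzero samples $x_1,\dots,x_K$.

The points are not collinear, so their geometric median is unique. Moving from $0$ in the direction of $\sum_ix_i$ changes the sum of distances at rate $1-\sqrt K<0$. Hence the geometric median is nonzero. All such configurations agree up to isometry and scale, so its norm is $c(N)a$.

For the coordinatewise median, use the midpoint convention when $N$ is even. In each coordinate, consider the sum of the signs of $x_1,\dots,x_K$. These sums are bounded by $K$ in magnitude and, by orthogonality, have mean square $K$. At least $m/K$ of them are therefore nonzero. In each such coordinate, the median has magnitude at least $a/(2\sqrt m)$. Its norm is thus at least $a/(2\sqrt K)$.

(ii) Take $K=2$, with the nonzero samples $x,y$ in different blocks. Then $R=3(x+y)/(2N)$ and $U=(x+y)/N$. Since $Z_\kappa$ lies on the segment joining them, $\|Z_\kappa\|\ge\sqrt2\,a/N$. □

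## D Proof of the Network Bounds

### D.1 Upper bounds in Theorem 3

For independent centered vectors, $\mathbb E\|\sum_j\xi_j\|^p\le2^p\sum_j\mathbb E\|\xi_j\|^p$ (see the proof of Lemma 2 in Anonymous, 2026). By Markov's inequality, the overall mean has radius $\lesssim\sigma n^{-1}(n/\delta)^{1/p}$. For $N=2$, this is the last term of (4).

Now let $N\ge3$, so that $pk>2$. We use Talagrand's inequality for non-identically distributed summands (Klein & Rio, 2005) in the following form. Let $f_i(v)$ be independent centered processes, continuous on the unit sphere, with $|f_i(v)|\le M$ and $\sum_i\mathbb Ef_i(v)^2\le\mathcal V$ for all $v$. Then $Y=\sup_v|\sum_if_i(v)|$ satisfies

$$Y\lesssim\mathbb EY+\sqrt{\mathcal VL}+ML\quad\text{with probability at least }1-\delta/3.\tag{11}$$

Put $X_i=A_i-\mu_i$, $\Delta_i=U_i-A_i$, and $\varphi_i(v)=\mathrm{clip}_\tau(\langle C_i,v\rangle)$. The medoid is one of the samples. Therefore $X_i$ and $\Delta_i$ have norm moments $\lesssim\sigma^p$ and directional moments $\lesssim\nu^p$.

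By the definition of $T$, we have $\|T-\bar\mu\|\le2\sup_v|F(v)-\langle\bar\mu,v\rangle|$. Since $\mathbb EX_i=-\mathbb E\Delta_i$,

$$n\big(F(v)-\langle\bar\mu,v\rangle\big)=\sum_i\mathbb E\big[\varphi_i(v)-\langle\Delta_i,v\rangle\big]+\sum_i\big[\varphi_i(v)-\mathbb E\varphi_i(v)\big]+\sum_i\langle X_i-\mathbb EX_i,v\rangle .$$

We bound these three sums uniformly in $v$. Abbreviate $g(x):=\nu n^{1/p}x^{1-1/p}$.

*Step 1: bias.* The difference $\varphi_i(v)-\langle\Delta_i,v\rangle$ has magnitude at most $|\langle\Delta_i,v\rangle|$. It vanishes unless $\|\Delta_i\|>\kappa$ or $|\langle\Delta_i,v\rangle|>\tau$. By Hölder's and Markov's inequalities, the first sum has magnitude

$$\lesssim n\nu\big[(\sigma/\kappa)^{p-1}+(\nu/\tau)^{p-1}\big]=g(D)+g(L).$$

*Step 2: corrections.* Symmetrization and the contraction principle bound the expected supremum of the second sum by a constant times

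$$\Big(\sum_i\mathbb E\|C_i\|^2\Big)^{1/2}\lesssim(n\sigma^p\kappa^{2-p})^{1/2}=g(D).$$

Apply (11) with $M=2\tau$ and $\mathcal V\lesssim n\nu^p\tau^{2-p}$. The second sum is $\lesssim g(D)+g(L)$ with probability at least $1-\delta/3$.

*Step 3: anchors.* We use a truncation of Fuk–Nagaev type. Let $a=C_0\rho(\delta/n)$ and $b=a/L$, for a large constant $C_0$. Both exponents in $\Psi$ lie in $[2,2N]$. Theorem 2 therefore gives, with $\theta\lesssim C_0^{-2}$,

$$n\Pr(\|X_i\|>a)\le\theta\delta,\qquad n\Pr(\|X_i\|>t)\le\theta\delta L^{2N}(b/t)^2\quad(t\ge b).\tag{12}$$

The probability that some $\|X_i\|$ exceeds $a$, or that two exceed $b$, is at most $\theta\delta+\theta^2\delta^2L^{4N}$. Since $\delta L^{4N}$ is bounded, this is at most $\delta/3$ for large $C_0$.

Split $X_i=X_i'+X_i''$, where $X_i'=X_i\mathbf 1\{\|X_i\|\le b\}$. Outside the preceding event, $\|\sum_iX_i''\|\le a$. Integrating (12) also gives

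$$\sum_i\mathbb E\|X_i''\|\le2\theta\delta L^{2N}b\lesssim a.$$

For $t\ge\sigma$, we have $\Psi(t)\le2(\sigma/t)^{pk}$, so $\mathbb E\|X_i\|^2\lesssim\sigma^2$. Apply (11) to $\langle X_i'-\mathbb EX_i',v\rangle$ with $\mathbb EY\lesssim\sigma\sqrt n$, $M=2b$, and $\mathcal V\lesssim n\nu^pb^{2-p}$. Here $Lb=a$ and

$$(Ln\nu^pb^{2-p})^{1/2}=g(L)^{p/2}a^{1-p/2}\le g(L)+a .$$

The third sum is thus $\lesssim\sigma\sqrt n+g(L)+\rho(\delta/n)$ with probability at least $1-2\delta/3$. Adding the three bounds and dividing by $n$ proves the upper bound in (4).

*Step 4: the plain average.* Let $\tau=\infty$ and $\kappa=\sigma(n/\Lambda)^{1/p}$. Step 3 is unchanged, and Step 1 gives $g(\Lambda)$. In Step 2, take $M=2\kappa$ and $\mathcal V\lesssim n\nu^p\kappa^{2-p}$. Each of

$$(n\sigma^p\kappa^{2-p})^{1/2},\qquad(Ln\nu^p\kappa^{2-p})^{1/2},\qquad L\kappa$$

is at most $g(\Lambda)$, because $D$, $LD^{1-p/2}$, and $L\sqrt D$ are all at most $\Lambda$. □

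### D.2 Lower bound in Theorem 3

Theorem 1 supplies the last two terms of (4). For the others, all agents share one law, and we adapt the constructions of Devroye et al. (2016) and Cherapanamjeri et al. (2022). Let $m=\lfloor D\rfloor$, and recall that centering at most doubles an $L^p$ norm.

*The term $\sigma/\sqrt n$.* Use the law $\mathcal N(\mu,\nu^2I_m)$ with prior $\mathcal N(0,\nu^2I_m)$. The posterior covariance is $\nu^2I_m/(nN+1)$. The Gaussian ball bound of Appendix A gives $r_n(\delta)\gtrsim\sigma/\sqrt n$.

*The term $\nu(D/n)^{1-1/p}$.* If $D>n$, this term is at most $\sigma/\sqrt n$. Otherwise, let $q=1/(4nN)$ and define $b$ by $qb^pm^{1-p/2}=(\nu/2)^p$. For uniform $s\in\{\pm1\}^m$, put mass $q$ on each $bs_je_j$ and the remaining mass on $0$. The uncentered norm and directional moments are at most $(\sigma/2)^p$ and $(\nu/2)^p$, so Assumption 2 holds. The mean is $qbs$.

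In expectation, at most $m/4$ signs are observed. With probability at least $1/2$, at least $m/2$ are therefore unobserved. Flipping all unobserved signs preserves the posterior and moves the mean by at least $qb\sqrt{2m}$. Any estimator thus has error greater than $qb\sqrt m/2\asymp\nu(D/n)^{1-1/p}$ with probability at least $1/4$.

*The term $\nu(L/n)^{1-1/p}$.* If $L>n$, this term is at most $\sigma L/n\lesssim\rho(\delta/n)/n$. Otherwise, let $q=L/(8nN)$ and $qb^p=(\nu/2)^p$, and consider the two laws $(1-q)\delta_0+q\delta_{\pm be_1}$. Under either law, all observations vanish with probability

$$(1-q)^{nN}\ge\delta^{1/4}>2\delta .$$

The means are $2qb$ apart, so $r_n(\delta)\ge qb\asymp\nu(L/n)^{1-1/p}$. This completes the proof of (4). □
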